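# Minimax node-wise rates for regularized spectral clustering in the degree-corrected mixed membership model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the membership vector of an individual node can be estimated under the degree-corrected mixed membership (DCMM) model. We propose Core-RSC, a polynomial-time method that applies regularized spectral clustering to a high-degree core chosen from the data. Its node-wise error bound allows arbitrary degree heterogeneity and places no condition on the average degree. For a fixed number of balanced communities, the bound sharpens those of Qing and Wang and of Ke and Wang. It also covers networks in which typical nodes cannot be estimated but hubs can. We prove a matching minimax lower bound under a growth condition on the degrees. For power-law degrees with exponent between 2 and 3, the minimax rate changes its exponent once the signal at a typical node falls below a constant.

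## 1 Introduction

Many networks consist of a few hubs and a large number of nodes with few edges. The hubs are often the nodes whose community memberships matter most. An error bound governed by the smallest or the average degree says little about them.

We work with the DCMM model of Jin, Ke and Luo (2017), which has $n$ nodes and $K\ge2$ communities. Node $i$ has a degree parameter $\theta_i\in(0,1]$ and a probability vector $\pi_i\in\mathbb R^K$. It is *pure* if $\pi_i$ is a standard basis vector $e_k$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with

$$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega=\Theta\Pi P\Pi'\Theta .$$

Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$, the matrix $\Pi$ has rows $\pi_i'$, and $P\in[0,1]^{K\times K}$ is symmetric. We impose the usual identifiability conditions.

- **(I1)** $P$ is nonsingular and has unit diagonal.
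- **(I2)** Every community contains a pure node.

Write

$$\delta=|\lambda_K(P)|,\qquad \bar\theta=\frac1n\sum_i\theta_i,\qquad \theta_*=\min_k\max\{\theta_i:\pi_i=e_k\}.$$

Thus every community has a pure node with degree parameter at least $\theta_*$.

We review earlier results for fixed $K$ and balanced communities. Node-wise bounds under DCMM go back to Jin, Ke and Luo (2017) and Mao, Sarkar and Chakrabarti (2018). Qing and Wang (2020) introduced Mixed-RSC, which uses the regularized Laplacian. With their recommended regularizer, their Theorem 3.6 bounds the error of every node by a multiple of

$$\Big(\frac{\theta_{\max}}{\theta_{\min}}\Big)^{18}\Big(\frac{\bar\theta}{\theta_{\min}}\Big)^{3/2}\sqrt{\frac{\log n}{\delta^2n\bar\theta\,\theta_{\min}}}.\tag{1}$$

The sharpest node-wise result known to us is due to Ke and Wang (2022, Theorem 3.2). They assume $\delta^2n\bar\theta^2\gg\log n$, $\theta_*\gtrsim\bar\theta$, an eigengap and a condition on a Perron vector. They then bound the error of node $i$ by a multiple of

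$$\sqrt{\frac{\log n}{\delta^2n\bar\theta\,(\theta_i\wedge\bar\theta)}}.\tag{2}$$

Their lower bound, like that of Jin and Ke (2017), concerns errors averaged over the nodes. Park and Arroyo (2026) give row-wise upper and lower bounds for a multilayer DCMM. Recovery of the hard labels of hubs in a preferential-attachment model is studied in arXiv:2612.30402.

Our results are expressed through the tail mass

$$M(t)=\sum_{j:\,\theta_j\ge t}\theta_j .$$

There are three contributions.

First, let $t$ be any level at which $\delta^2tM(t)$ exceeds a constant. Without knowing $t$, $\theta$ or $\delta$, Core-RSC estimates every $\pi_i$ with error of order at most

$$\sqrt{\frac{\log n}{\delta^2M(t)\,(\theta_i\wedge\theta_*)}}.\tag{3}$$

This recovers (2) and improves it for hubs when $\theta_*\gg\bar\theta$. It remains valid when $\delta^2n\bar\theta^2\to0$.

Second, we show that the factor $M(t)$ is the right one. Under a growth condition, the minimax error over the nodes with $\theta_i\ge s$, where $s\le\theta_*$, is of order $\min\{1,\sqrt{t_c\log n/s}\}$. Here $t_c$ is the smallest solution of $\delta^2tM(t)=1$.

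Third, as a tool, we bound the noise in the regularized Laplacian in terms of the average degree, with no logarithmic factor. The related bound of Le, Levina and Vershynin (2017) is stated in terms of $n\max_{ij}\Omega_{ij}$. That of Coja-Oghlan and Lanka (2009) concerns a subgraph and involves the minimum expected degree.

Our constants are polynomial in $K$ and in the imbalance of the communities, but the powers are not optimized. We claim no improvement in the dependence on a growing $K$.

**Notation.** Eigenvalues $\lambda_k$ are ordered by magnitude, $\sigma_k$ denotes singular values, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $x_i=\theta_i\pi_i$ and $X=\Theta\Pi$, so that $\Omega=XPX'$. For a node set $H$, let $\mathbf 1_H$ be its indicator vector, and put

$$\theta(H)=\sum_{j\in H}\theta_j,\qquad G_H=\sum_{j\in H}\theta_j\pi_j\pi_j',\qquad G(u)=G_{\{j:\theta_j\ge u\}}.$$

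A number $\rho\ge K$ will bound the imbalance. Unless stated otherwise, $C$ and $1/c$ are positive quantities that depend only on $\rho$, are at most a fixed power of $\rho$, and may change from line to line. Note that $\delta\le\sqrt K$.

## 2 Methodology

### 2.1 The Ideal Cone and the ideal algorithm

Mixed-RSC reads the memberships from a cone formed by the population eigenvectors. Such a cone can also be built from any three nondegenerate test matrices. This is useful because the eigenvectors of a very sparse graph need not be consistent.

**Lemma 2.1.** *Let $U_1,U_2,U_3$ be $n\times K$ matrices such that each $B_a=X'U_a$ is invertible. Put $\bar\Sigma_{ab}=U_a'\Omega U_b$.*

1. *For $a=1,2$ we have $\bar z_i:=\bar\Sigma_{a3}^{-1}U_a'\Omega e_i=B_3^{-1}x_i$. Also $E:=\bar\Sigma_{32}\bar\Sigma_{12}^{-1}\bar\Sigma_{13}=B_3'PB_3$.*
2. *Let $w\in\mathbb R^K$ be such that $b=(B_3^{-1})'w$ has positive entries. Put $Y=B_3^{-1}\mathrm{diag}(b)^{-1}$ and $q_i=\mathrm{diag}(b)\pi_i/(b'\pi_i)$. Then $\bar z_i/(w'\bar z_i)=Yq_i$.*
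3. *With $J=\sqrt{\mathrm{diag}(Y'EY)}$ we have $JY^{-1}=B_3$, and hence $x_i=JY^{-1}\bar z_i$.*

The points $Yq_i$ lie in a simplex whose corners correspond to the pure nodes. The ideal algorithm finds the corners, computes $x_i$ from part 3, and returns $\pi_i=x_i/\|x_i\|_1$.

Part 1 is the three-view identity used by Anandkumar et al. (2014). The ratio in part 2 is in the spirit of Jin, Ke and Luo (2017). The rescaling in part 3 follows Mao, Sarkar and Chakrabarti (2018) and Qing and Wang (2020).

### 2.2 The algorithm: Core-RSC

The inputs are $A$, $K$, the imbalance bound $\rho$ and a tuning constant $\Lambda$. Put $\omega=200\rho$.

For a node set $H$, let $A_H$ be the induced adjacency matrix, $D$ its degree matrix and $\tau$ its average degree. Following Qin and Rohe (2013), define

$$L_H=D_\tau^{-1/2}A_HD_\tau^{-1/2},\qquad D_\tau=D+\tau I .$$

Then $\|L_H\|\le1$. Let $\hat\delta_H=|\lambda_K(L_H)|$. Form the matrix of the $K$ leading eigenvectors of $L_H$ and scale each nonzero row to unit length. Adding zero rows for the nodes outside $H$ gives a matrix $U_H\in\mathbb R^{n\times K}$.

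**Algorithm (Core-RSC).**

1. *Split.* Assign each node independently and uniformly to one of six sets $F_1,R_1,F_2,R_2,F_3,R_3$. Call $F_a\cup R_a$ fold $a$.

2. *Choose a core in each fold $a$.* For $j\in F_a$ let $p_j=\sum_{l\in R_a}A_{jl}$. For $k=0,1,\dots$ let
$$H^k=\{j\in F_a:p_j\ge\omega^k\},\qquad \mathrm{vol}_k=\sum_{j\in H^k}\sum_{l\in F_a}A_{jl},$$
and let $\tau_k$ be the average degree of the graph induced on $H^k$. Take the smallest $k$ for which
$$\text{(T1)}\quad \mathrm{vol}_k\le\omega^5\,\mathrm{vol}_{k+1},\qquad\qquad\text{(T2)}\quad \hat\delta_{H^k}\sqrt{\tau_k}\ge\Lambda .$$
A set with no edge or with fewer than $K$ nodes fails (T2). Call the selected set $H_a$, and put $U_a=U_{H_a}$ and $\hat\delta_a=\hat\delta_{H_a}$.

3. *Embed all nodes.* Let $a(i)=2$ if $i$ is in fold 1, and $a(i)=1$ otherwise. With $\Sigma_{ab}=U_a'AU_b$, compute
$$z_i=\Sigma_{a(i)3}^{-1}U_{a(i)}'Ae_i,\qquad \hat E=\Sigma_{32}\Sigma_{12}^{-1}\Sigma_{13},\qquad w=\frac{U_3'A\mathbf 1_{H_1}}{\|U_3'A\mathbf 1_{H_1}\|}.$$

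4. *Find the corners.* Let $h_i$ be the number of neighbours of $i$ in $H_{a(i)}$, and put $r_i=\Lambda\hat\delta_{a(i)}^{-1}\sqrt{\log n/h_i}$. For nodes with $r_i\le1$ put $y_i=z_i/(w'z_i)$. For $k=1,\dots,K$, choose among these nodes an index $i_k$ maximizing
$$\|Q_{k-1}y_i\|-2r_i,$$
where $Q_{k-1}$ projects onto the orthogonal complement of $y_{i_1},\dots,y_{i_{k-1}}$. Let $\hat Y=(y_{i_1},\dots,y_{i_K})$.

5. *Reconstruct.* Put $\hat J=\sqrt{|\mathrm{diag}(\hat Y'\hat E\hat Y)|}$ and $\hat x_i=\max(\hat J\hat Y^{-1}z_i,0)$. Return $\hat\pi_i=\hat x_i/\|\hat x_i\|_1$.

Any estimate left undefined is set to $\mathbf 1/K$.

Step 2 takes the largest core that passes both tests. Test (T1) guards against a core dominated by nodes near the cutoff, and (T2) checks that the signal exceeds the noise.

Step 4 is the successive projection algorithm, analysed by Gillis and Vavasis (2014), with an added penalty on noisy points. Ke and Wang (2022) discard low-degree nodes before vertex hunting for a similar reason. Splitting a graph to gain independence is a standard device; see Chin, Rao and Vu (2015).

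## 3 Theoretical analysis

Let $C_0$ be a sufficiently large fixed power of $\rho$, and let $\Lambda\ge C_0$. We assume that some level $t>0$ satisfies the following two conditions.

- **(A1)** $\lambda_K(G(u))\ge M(u)/\rho$ for $0\le u\le t$.
- **(A2)** $\delta^2\,t\,M(t)\ge C_0\Lambda^2$.

Condition (A1) says that the communities stay balanced when low-degree nodes are removed. In (A2), $tM(t)$ is the order of the number of neighbours that a node at level $t$ has at or above its own level. All proofs are in the supplementary material.

Call a nonempty set $H$ *balanced* if $\lambda_K(G_H)\ge\theta(H)/\kappa$, where $\kappa=\omega^7$.

**Lemma 3.1 (Concentration).** *Let $H$ be a fixed balanced set. Put $N=|H|$, $m=\theta(H)$ and $d=m^2/N$, and suppose $d\ge1$. With probability at least $1-CN^{-10}$,*

$$\frac d{4\kappa}\le\tau\le2d,\qquad \sum_{j\in H}\frac{\theta_j^2}{D_{jj}+\tau}\le C,\qquad \big\|D_\tau^{-1/2}(A_H-\Omega_H)D_\tau^{-1/2}\big\|\le\frac C{\sqrt d},$$

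*where $\Omega_H$ is the principal submatrix of $\Omega$ on $H$.*

This bound makes $U_H$ a well-conditioned test matrix as soon as $\delta^2d$ is large.

**Lemma 3.2.** *On the event of Lemma 3.1,*

$$c\delta-\frac C{\sqrt d}\le\hat\delta_H\le C\delta+\frac C{\sqrt d},\qquad \sigma_K(X'U_H)\ge\Big(c-\frac C{\delta\sqrt d}\Big)m .$$

Next we show that Step 2 finds such a set, with mass at least of order $M(t)$.

**Lemma 3.3 (The selected core).** *Assume (A1), (A2) and $M(t)\ge C\log n$ with $C$ large enough. With probability at least $1-CM(t)^{-9}$, Step 2 succeeds in each fold and, with $m_a=\theta(H_a)$,*

$$m_a\ge cM(t),\qquad \lambda_K(G_{H_a})\ge cm_a,\qquad \sigma_K(X'U_a)\ge cm_a,\qquad c\delta\le\hat\delta_a\le C\delta .$$

Multiplying $U_a$ by a positive number does not change the output. In the analysis of Steps 3–5 we therefore replace $U_a$ by $U_a/m_a$. The singular values of $B_a=X'U_a$ then lie in $[c,1]$. Put

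$$\epsilon_i=\sqrt{\frac{\log n}{\delta^2\theta_im_{a(i)}}},\qquad \epsilon_*=\sqrt{\frac{\log n}{\delta^2\theta_*M(t)}}.$$

**Lemma 3.4 (Row-wise error).** *Condition on the split and on the edges inside the folds. Suppose that the conclusions of Lemma 3.3 hold and that $\epsilon_*\le c$ with $c$ small enough. With probability at least $1-Cn^{-9}$:*

1. *$\|z_i/\theta_i-B_3^{-1}\pi_i\|\le C\epsilon_i$ for every $i$ with $\epsilon_i\le1$;*
2. *$\|\hat E-B_3'PB_3\|\le C\epsilon_*$, and the entries of $b=(B_3^{-1})'w$ lie in $[c,C]$;*
3. *$c\theta_im_{a(i)}-C\log n\le h_i\le2\theta_im_{a(i)}+C\log n$ for every $i$.*

The next lemma is deterministic. It shows that the accuracy of Step 4 is set by the best pure nodes, however noisy the other points are.

**Lemma 3.5 (Corners).** *Let $Y\in\mathbb R^{K\times K}$ have singular values in $[1/\chi,\chi]$. Suppose every candidate in Step 4 satisfies $\|y_i-Yq_i\|\le r_i$ for a probability vector $q_i$. Suppose that for every $k$ some candidate has $q_i=e_k$ and $r_i\le r$, where $r\le(400\sqrt K\chi^5)^{-1}$. Then, after relabelling the communities, $\|y_{i_k}-Ye_k\|\le100\chi^4r$ for all $k$.*

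These lemmas lead to the main result.

**Theorem 3.6.** *Under the DCMM model, let $t$ be any level satisfying (A1) and (A2). With probability at least $1-CM(t)^{-9}$, there is a permutation matrix $\mathcal P$ such that*

$$\|\hat\pi_i-\mathcal P\pi_i\|_1\le C\Lambda\sqrt{\frac{\log n}{\delta^2M(t)\,(\theta_i\wedge\theta_*)}}\qquad\text{for all }1\le i\le n .$$

The algorithm does not use $t$, so the bound holds at the best admissible level. Both the core and the regularizer come from the data. When typical nodes carry enough signal, $M(t)$ can be taken comparable to $n\bar\theta$.

**Corollary 3.7.** *Suppose $\lambda_K(\Pi'\Theta\Pi)\ge2n\bar\theta/\rho$ and $\delta^2n\bar\theta^2\ge2\rho C_0\Lambda^2$. With probability at least $1-Cn^{-4}$, for some $\mathcal P$ and all $i$,*

$$\|\hat\pi_i-\mathcal P\pi_i\|_1\le C\Lambda\sqrt{\frac{\log n}{\delta^2n\bar\theta\,(\theta_i\wedge\theta_*)}} .$$

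**Remark 3.8 (Comparison to Theorem 3.6 in Qing and Wang, 2020).** Take $\rho$ and $\Lambda$ fixed. Corollary 3.7 removes both heterogeneity factors in (1) and replaces $\theta_{\min}$ by $\theta_i\wedge\theta_*$. We measure balance with the weights $\theta_i$, whereas they use $\Pi'\Pi$. The two notions agree when $\theta_{\max}\asymp\theta_{\min}$.

**Remark 3.9 (Comparison to Theorem 3.2 in Ke and Wang, 2022).** For fixed $K$, their assumptions imply those of Corollary 3.7, and our bound is at most a multiple of (2). For nodes with $\theta_i\ge\theta_*$ it is smaller by a factor of order $\sqrt{\theta_*/\bar\theta}$, which can be a power of $n$. We need no eigengap or Perron-vector condition. Theorem 3.6 also applies when $\delta^2n\bar\theta^2\to0$, which their theorem excludes.

We now turn to optimality. Fix $\theta$, a number $\delta\in(0,1)$ and a level $s$. Let $\mathcal Q$ consist of all $(\Pi,P)$ satisfying (I1), $|\lambda_K(P)|\ge\delta$, $\theta_*\ge s$, and

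$$\lambda_K(G(u))\ge M(u)/(4K)\quad\text{whenever }M(u)\ge8K^2 .$$

Define

$$\mathcal R(s)=\inf_{\hat\Pi}\sup_{\mathcal Q}\ \mathbb E\min_{\mathcal P}\max_{i:\,\theta_i\ge s}\|\hat\pi_i-\mathcal P\pi_i\|_1,\qquad n_s=|\{i:s\le\theta_i\le2s\}|.$$

The choice $s=\theta_{\min}$ gives the maximum error over all nodes, as in Qing and Wang (2020).

**Theorem 3.10 (Lower bound).** *Suppose $\theta_{\max}\le1/2$ and $n_s\ge16K$. If $0<t\le s$ and $\delta^2\sum_{j:\theta_j<t}\theta_j^2\le1/(16K)$, then for an absolute constant $c>0$,*

$$\mathcal R(s)\ge c\min\Big\{1,\sqrt{\frac{\log n_s}{K\delta^2M(t)\,s}}\Big\}.$$

The hypothesis says that the nodes below level $t$, taken alone, lie below a threshold of Kesten–Stigum type; see Gulikers, Lelarge and Massoulié (2015). Edges to these nodes then do not improve the rate, even if they are almost all of a hub's edges.

To match the two bounds, define the critical level

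$$t_c=\min\{t:\delta^2tM(t)\ge1\}.$$

When this set is nonempty, the minimum is attained and $\delta^2t_cM(t_c)=1$, because $M$ is nonincreasing and left-continuous.

**Corollary 3.11 (Minimax rate).** *Fix $K$, $\alpha\in[0,1)$, $b_0\ge1$ and $\beta>0$, and let $C_1$ be large enough in terms of these. Suppose that $\theta_{\max}\le1/2$, $n_s\ge n^\beta$, $t_c$ exists, and*

$$M(u)\le b_0(v/u)^\alpha M(v)\qquad\text{for }0<u\le v\le C_1t_c.\tag{4}$$

*Then, for large $n$,*

$$\mathcal R(s)\asymp\min\Big\{1,\sqrt{\frac{t_c\log n}{s}}\Big\},$$

*with constants depending only on $K,\alpha,b_0,\beta$. Core-RSC with $\rho=4K$ and $\Lambda=C_0$ attains this rate.*

Since $M(\bar\theta/2)\ge n\bar\theta/2$, condition (4) holds with $\alpha=0$ and $b_0=2$ for every degree sequence with $\delta^2n\bar\theta^2\ge4C_1$. It also holds for power laws at much weaker signals.

**Corollary 3.12 (Power laws).** *Fix $K$ and $2<\gamma<3$. Let $\theta_j=\min\{1/2,\ \theta_0(n/j)^{1/(\gamma-1)}\}$ with $n^{-1/2}\le\theta_0\le s\le1/2$, and put $\nu=\delta^2n\theta_0^2$. Then, for large $n$,*

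$$\mathcal R(s)\asymp\min\Big\{1,\ \sqrt{\frac{\log n}{\delta^2n\theta_0\,s}}\ \max\Big(1,\ \nu^{-\frac{\gamma-2}{2(3-\gamma)}}\Big)\Big\}.$$

For example, take $\gamma=5/2$, $\theta_0=n^{-1/2}$, $\delta=n^{-1/16}$ and $s=1/2$. The average degree is bounded, and both (1) and (2) diverge. Core-RSC still estimates the hubs at the rate $n^{-1/8}\sqrt{\log n}$, and no estimator has a better rate. In particular, the rate $n^{-3/16}\sqrt{\log n}$ suggested by the hubs' total degree cannot be attained.

## 4 Conclusion

Under (4), node-wise estimation in the DCMM model is governed by the critical level $t_c$. Regularized spectral clustering on a core chosen from the data attains the resulting minimax rate. Three questions are not settled here: the sharp dependence on a growing $K$, the rate when (4) fails (for instance at $\gamma=3$ with a weak signal), and a matching lower bound for nodes with $\theta_i\gg\theta_*$. Our results are theoretical, and the constants in Step 2 were chosen to keep the proofs simple.

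# Supplementary material

## A Ideal Cone

### A.1 Proof of Lemma 2.1

We have $U_a'\Omega e_i=B_a'Px_i$ and $\bar\Sigma_{ab}=B_a'PB_b$, which give part 1. Part 2 follows from $w'\bar z_i=b'x_i$. Finally, $Y'EY=\mathrm{diag}(b)^{-1}P\,\mathrm{diag}(b)^{-1}$. Since $P$ has unit diagonal, $J=\mathrm{diag}(b)^{-1}$, and so $JY^{-1}=B_3$. ∎

## B Theoretical properties of the core

We use the following known results.

**Chernoff bounds.** Let $Z$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. For $x>0$,

$$\mathbb P(Z\le\mu/2)\le e^{-\mu/8},\quad \mathbb P(Z\ge2\mu)\le e^{-\mu/3},\quad \mathbb P(Z\ge2\mu+x)\le e^{-x/2},\quad \mathbb P(Z\ge x)\le(e\mu/x)^x.$$

If $Z$ is a sum of independent positive semidefinite $K\times K$ matrices of norm at most 1 and $\mu=\lambda_K(\mathbb EZ)$, then $\mathbb P(\lambda_K(Z)\le\mu/2)\le Ke^{-\mu/8}$ (Tropp, 2012).

**Nonbacktracking bounds.** Let $W$ be a real symmetric $N\times N$ matrix with $|W_{jl}|\le1$. Its nonbacktracking matrix is $\mathcal B_{(i,j),(k,l)}=W_{kl}\mathbf 1\{j=k,\ i\ne l\}$. Benaych-Georges, Bordenave and Knowles (2020) prove the following.

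- **(B1)** Suppose the entries on and above the diagonal are independent and centred, with $\mathbb EW_{jl}^2\le1/N$. Then, with probability $1-O(N^{-10})$, the spectral radius of $\mathcal B$ is less than an absolute constant $\lambda_0\ge2$. This is their Theorem 2.5, applied to $W/2$ with $q=2$ and a large constant $\varepsilon$.
- **(B2)** A real $\lambda$ with $|\lambda|>1$ is an eigenvalue of $\mathcal B$ if and only if
$$\mathcal H(\lambda)=I+\mathrm{diag}\Big(\sum_l\frac{W_{jl}^2}{\lambda^2-W_{jl}^2}\Big)-\Big(\frac{\lambda W_{jl}}{\lambda^2-W_{jl}^2}\Big)_{j,l}$$
is singular. This is their Lemma 4.1.

We also need an elementary inequality. Since $P\ge I$ entrywise and $\sum_{l\in H}x_l(k)\ge G_H(k,k)$, every probability vector $\pi$ satisfies

$$\lambda_K(G_H)\le\pi'P\sum_{l\in H}x_l\le\theta(H).\tag{5}$$

### B.1 Proof of Lemma 3.1

Write $D_j=D_{jj}$. Since $m^2\ge N$, we may assume $m\ge2\kappa$, as otherwise the probability bound is vacuous. By (5) and $\Omega_{jj}\le\theta_j$,

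$$m\theta_j/(2\kappa)\le\mathbb ED_j\le m\theta_j .$$

A Chernoff bound for the number of edges gives $d/(4\kappa)\le\tau\le2d$ with probability at least $1-2e^{-cN}$.

Put $\phi_j=m\theta_j+d$. Let $S=\{j\in H:D_j<\mathbb ED_j/2\}$ be the set of nodes whose degree is unusually small. Then

$$\phi_j\le4\kappa(D_j+\tau)\qquad(j\notin S).\tag{6}$$

**Step 1: the block outside $S$.** We adapt the proof of Proposition 4.2 of Benaych-Georges, Bordenave and Knowles (2020), keeping the row sums as a diagonal matrix. Let

$$W_{jl}=\frac{\sqrt d\,(A_{jl}-\mathbb EA_{jl})}{\sqrt{\phi_j\phi_l}}\qquad(j,l\in H).$$

Then $|W_{jl}|\le d^{-1/2}\le1$ and $\mathbb EW_{jl}^2\le d/m^2=1/N$.

On the event in (B1), $\mathcal H(\lambda)$ is nonsingular for real $|\lambda|\ge\lambda_0$. It tends to $I$ as $|\lambda|\to\infty$, so $\mathcal H(\pm\lambda_0)$ is positive definite. Moreover,

$$\Big|\frac{\lambda_0^2W_{jl}}{\lambda_0^2-W_{jl}^2}-W_{jl}\Big|\le W_{jl}^2,\qquad \frac{\lambda_0}{\lambda_0^2-W_{jl}^2}\le1 .$$

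By diagonal dominance, $\lambda_0\mathcal H(\pm\lambda_0)\succeq0$ therefore implies

$$\pm W\preceq\lambda_0I+2\,\mathrm{diag}\Big(\sum_lW_{jl}^2\Big).$$

We have $\sum_lW_{jl}^2\le(D_j+m\theta_j)/\phi_j$ and $\Omega_{jj}\le\phi_j/m\le\phi_j/\sqrt d$. Hence

$$\pm(A_H-\Omega_H)\preceq Cd^{-1/2}\,\mathrm{diag}(\phi_j+D_j).$$

By (6), the block of $D_\tau^{-1/2}(A_H-\Omega_H)D_\tau^{-1/2}$ indexed by $H\setminus S$ has norm at most $C/\sqrt d$.

**Step 2: the entries of $\Omega_H$ that meet $S$.** For $1\le k\le2N$ put $\ell_k=\log(2eN/k)\ge1$. The product $k\ell_k$ is increasing, so

$$\sum_{k\le2N}e^{-11k\ell_k}\le N^{-10}.\tag{7}$$

For a fixed $T\subseteq H$, the sum $\sum_{j\in T}D_j$ consists of independent terms in $[0,2]$. Thus $\mathbb P(T\subseteq S)\le\exp\{-m\theta(T)/(32\kappa)\}$. There are at most $e^{k\ell_k}$ sets of size $k$. By (7), with probability at least $1-N^{-10}$,

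$$m\theta(T)\le384\kappa\,|T|\,\ell_{|T|}\qquad\text{for all nonempty }T\subseteq S.\tag{8}$$

In particular, the $k$-th largest $\theta_j$ in $S$ is at most $C\ell_k/m$. Therefore $\sum_{j\in S}\theta_j^2\le CN/m^2=C/d$. Together with (6), this gives

$$\sum_{j\in S}\frac{\theta_j^2}{D_j+\tau}\le\frac C{d^2},\qquad \sum_{j\in H\setminus S}\frac{\theta_j^2}{D_j+\tau}\le4\kappa .$$

This proves the second assertion of the lemma. Since $\Omega_{jl}\le\theta_j\theta_l$, it also shows that the entries of $D_\tau^{-1/2}\Omega_HD_\tau^{-1/2}$ with a row or column in $S$ have Frobenius norm at most $C/d$.

**Step 3: the edges that meet $S$.** We show that these edges form a sparse graph, by counting in the style of Feige and Ofek (2005). Define

$$\mathrm{cap}(j)=1\quad(j\in S),\qquad \mathrm{cap}(j)=\lceil N\theta_j/m\rceil\quad(j\in H\setminus S),$$

and extend $\mathrm{cap}$ additively to sets. Then $\mathrm{cap}(H)\le2N$. By (6) and $\tau\ge d/(4\kappa)$, we have $d\,\mathrm{cap}(j)\le4\kappa(D_j+\tau)$ for every $j\in H$.

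Call a pair $T_0\subseteq T\subseteq H$ *$k$-admissible* if

$$|T|\le k,\qquad \theta(T_0)\le384\kappa k\ell_k/m,\qquad \theta(T\setminus T_0)\le km/N .$$

This notion is deterministic. There are at most $\sum_{i\le k}\binom{2N}i\le e^{k\ell_k}$ such pairs. For each pair, the expected number of edges inside $T$ that meet $T_0$ is at most

$$\theta(T_0)\theta(T)\le Ck^2\ell_k^2/N\le C'ke^{-\ell_k/2},$$

where we used $m^2\ge N$.

Fix an integer $C_*\ge\max(24,eC')$. The number of these edges reaches $C_*k$ with probability at most $e^{-C_*k\ell_k/2}\le e^{-12k\ell_k}$. By (7), with probability at least $1-N^{-10}$ this happens for no $k\le2N$ and no $k$-admissible pair.

By (8), the pair $(T\cap S,T)$ is $\mathrm{cap}(T)$-admissible for every nonempty $T\subseteq H$. So every $T$ contains at most $C_*\mathrm{cap}(T)$ edges that meet $S$. By Hall's theorem, each edge meeting $S$ can be assigned to one of its endpoints so that node $j$ receives at most $C_*\mathrm{cap}(j)$ edges.

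Let $v\in\mathbb R^H$. For an edge $\{j,l\}$ assigned to $j$, use $2|v_jv_l|\le\sqrt d\,v_j^2+v_l^2/\sqrt d$. The adjacency matrix $A^S$ of the edges meeting $S$ then satisfies

$$|v'A^Sv|\le\sum_jv_j^2\Big(C_*\sqrt d\,\mathrm{cap}(j)+\frac{D_j}{\sqrt d}\Big)\le\frac C{\sqrt d}\,v'D_\tau v .$$

Adding the bounds from the three steps proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Let $X_H$ consist of the rows of $X$ in $H$. Put $Z=D_\tau^{-1/2}X_H$ and $\Gamma=Z'Z$. Lemma 3.1 gives $\mathrm{tr}\,\Gamma\le C$ and $\mathrm{tr}\,D_\tau=2N\tau\le4m^2$. For a unit vector $v$, balance and the Cauchy–Schwarz inequality give

$$\frac m\kappa\le\sum_{j\in H}\theta_j(\pi_j'v)^2\le\sum_{j\in H}\theta_j|\pi_j'v|\le\|Zv\|\sqrt{\mathrm{tr}\,D_\tau}\le2m\|Zv\|.$$

So the eigenvalues of $\Gamma$ lie in $[c,C]$, and $c\delta\le\sigma_K(ZPZ')\le C\delta$. Since $\|L_H-ZPZ'\|\le C/\sqrt d$, Weyl's inequality gives the bounds on $\hat\delta_H$.

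The columns of $V=Z\Gamma^{-1/2}$ form an orthonormal basis of the range of $ZPZ'$. Let $\hat V$ hold the $K$ leading eigenvectors of $L_H$. By the Davis–Kahan theorem (Lei and Rinaldo, 2015, Lemma 5.1), some orthogonal matrix $O$ satisfies

$$\|\hat V-VO\|_F\le\frac{2\sqrt{2K}\,\|L_H-ZPZ'\|}{\sigma_K(ZPZ')}\le\frac C{\delta\sqrt d}.$$

Put $R=O'\Gamma^{-1/2}$, so that $c\le\|R\pi_j\|\le C$. Row $j$ of $VO$ is $v_j=\theta_j(D_j+\tau)^{-1/2}R\pi_j$. Let $\hat v_j$ and $u_j$ be the corresponding rows of $\hat V$ and $U_H$. The inequality $\big\|u_j-v_j/\|v_j\|\big\|\le2\|\hat v_j-v_j\|/\|v_j\|$ holds, also when $\hat v_j=0$. Therefore

$$\sum_{j\in H}\theta_j\Big\|u_j-\frac{R\pi_j}{\|R\pi_j\|}\Big\|\le C\sum_{j\in H}\sqrt{D_j+\tau}\,\|\hat v_j-v_j\|\le\frac{Cm}{\delta\sqrt d}.$$

Thus $X'U_H=\sum_{j\in H}\theta_j\pi_ju_j'$ is within $Cm/(\delta\sqrt d)$ of

$$\Big(\sum_{j\in H}\frac{\theta_j\pi_j\pi_j'}{\|R\pi_j\|}\Big)R'.$$

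The smallest singular value of this matrix is at least $c\lambda_K(G_H)\ge cm$. ∎

### B.3 Proof of Lemma 3.3

Replace $t$ by the smallest level satisfying (A2). This preserves (A1) and can only increase $M(t)$. By minimality,

$$uM(u)\le tM(t)\qquad(u\le t).\tag{9}$$

Fix a fold and drop its index. Put $u_k=\omega^k/(8M(0))$, and let $k_*$ be the largest integer with $u_{k_*+2}\le t$. By (A2) we have $tM(t)\ge\omega^3$ and $t\le1$, so $0\le k_*\le\log n$. Define

$$m_k=\theta(H^k),\qquad d_k=m_k^2/|H^k|,\qquad f_k=u_k\,|\{j\in H^k:\theta_j<u_k\}|.$$

**Step 1: three estimates.** We claim that, with probability at least $1-Cn^{-9}$, the following hold for all $0\le k\le k_*+1$:

$$m_k\ge\lambda_K(G_{H^k})\ge M(u_{k+1})/(120\rho),\tag{10}$$

$$f_k\le2^{1-\omega^k}M(0)+M(t)/2,\tag{11}$$

$$m_kM(0)/(48\rho)\le\mathrm{vol}_k\le2m_kM(0).\tag{12}$$

Each Chernoff bound in this step fails with probability at most $Cn^{-10}$, because $M(t)\ge C\log n$.

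First expose the split. By (A1) and the matrix Chernoff bound, $\lambda_K(G_F)$ and $\lambda_K(G_R)$ are at least $M(0)/(12\rho)$, and

$$\lambda_K\big(G_{\{j\in F:\,\theta_j\ge u_{k+1}\}}\big)\ge M(u_{k+1})/(12\rho).$$

Given the split, the $p_j$ are independent. By (5), $\theta_jM(0)/(12\rho)\le\mathbb Ep_j\le\theta_jM(0)$.

If $j\in F$ and $\theta_j\ge u_{k+1}$, then $\mathbb Ep_j\ge2\omega^k$. So $j\in H^k$ with probability at least $1-e^{-1/4}>1/5$. A second matrix Chernoff bound gives (10).

If $j\in F$ and $\theta_j<u_k$, then

$$\mathbb P(j\in H^k)\le\Big(\frac{e\theta_j}{8u_k}\Big)^{\omega^k}\le\frac{\theta_j}{u_k}\,2^{-\omega^k}.$$

Hence $\mathbb Ef_k\le2^{-\omega^k}M(0)$. Since $u_k\le1$, a Chernoff bound gives (11).

Now condition also on the edges between $F$ and $R$. This fixes all the sets $H^k$ and leaves the edges inside $F$ independent. Then $\mathrm{vol}_k$ is a sum of independent terms in $[0,2]$. By (5), its mean lies between $m_k(M(0)/(12\rho)-1)\ge m_kM(0)/(24\rho)$ and $m_kM(0)$. This gives (12).

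**Step 2: spectral events.** Keep the same conditioning, and note that $|H^k|\ge m_k\ge cM(t)$ by (10). Apply Lemmas 3.1 and 3.2 to every balanced $H^k$ with $k\le k_*$ and $d_k\ge1$.

For every $k\le k_*$ with $d_k\le\omega^{12}$, the expected number of edges in $H^k$ is at most $\omega^{12}|H^k|/2$. A Chernoff bound gives $\tau_k\le4\omega^{12}$. Such a $k$ fails (T2), because $\hat\delta_{H^k}\le1$ and $\Lambda\ge C_0$.

There are at most $1+\log n\le M(t)$ levels, and $M(t)\le n$. So the total failure probability of Steps 1 and 2 is at most $CM(t)^{-9}$. The rest of the proof is deterministic.

**Step 3: every accepted level $k\le k_*$ is good.** By definition,

$$m_k\le M(u_k)+f_k,\qquad f_k\le u_k|H^k|\le M(u_k)+f_k .$$

Call a level $k\le k_*+1$ *clean* if $f_k\le M(u_k)$. If $k$ is not clean, then $f_k>M(t)$, so (11) gives $f_k\le2^{2-\omega^k}M(0)$ and hence $u_kf_k\le1/4$. It follows that

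$$u_kM(u_k)\le1/4\quad\text{and}\quad d_k\le4u_kf_k\le1\qquad\text{if $k$ is not clean.}\tag{13}$$

Suppose $k\le k_*$ satisfies (T1). By (12), $m_k\le96\rho\omega^5m_{k+1}$. There are two cases.

- If $k+1$ is not clean, then $H^{k+1}\subseteq H^k$ and (13) give $d_k\le\omega^{12}d_{k+1}\le\omega^{12}$. So (T2) fails.
- If $k+1$ is clean, then $m_{k+1}\le2M(u_{k+1})\le240\rho\lambda_K(G_{H^k})$ by (10). Since $96\cdot240\rho^2\le\omega^2$, the set $H^k$ is balanced.

Hence a level $k\le k_*$ that passes both tests is balanced and has $d_k>1$. By (T2) and Lemmas 3.1 and 3.2, $\Lambda\le C\delta\sqrt{d_k}+C$, so $\delta\sqrt{d_k}\ge c\Lambda$. For $C_0$ large, Lemma 3.2 and (10) now give all four conclusions of the lemma for this level.

**Step 4: the level $k_*$ passes both tests.** For $k\in\{k_*,k_*+1\}$ we have $t/\omega^3<u_k\le t$. Thus $u_kM(u_k)\ge1$, and both levels are clean by (13). By (9) and (10),

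$$m_{k_*}\le2M(u_{k_*})\le2\omega^3M(t)\le240\rho\omega^3m_{k_*+1}.$$

Together with (12), this gives (T1). By Step 3, $H^{k_*}$ is balanced.

Also $|H^{k_*}|\le2M(u_{k_*})/u_{k_*}\le2\omega^6M(t)/t$, so $d_{k_*}\ge c\,tM(t)$. By (A2), $\delta^2d_{k_*}\ge cC_0\Lambda^2$. For $C_0$ large, Lemmas 3.1 and 3.2 give

$$\hat\delta_{H^{k_*}}\sqrt{\tau_{k_*}}\ge c\delta\sqrt{d_{k_*}}-C\ge\Lambda,$$

which is (T2). The selected level is therefore at most $k_*$, and Step 3 applies to it. ∎

## C Proof of consistency for Core-RSC

### C.1 Proof of Lemma 3.4

Since $\epsilon_*$ is small, each $m_a$ is at least $\max(1,\log n)$. The edges between different folds are independent of the conditioning. The rows of $U_a$ have norm at most $1/m_a$, and $\mathrm{Var}(A_{jl})\le\theta_j\theta_l$.

Put $g=m_1^{-1}\sum_{j\in H_1}x_j$ and $\tilde w=U_3'A\mathbf 1_{H_1}/m_1$. Apply Bernstein's inequality to each coordinate and take a union bound. With probability at least $1-Cn^{-9}$, for all $a\ne b$ and all $i$ outside fold $a$,

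$$\|U_a'Ae_i-B_a'Px_i\|\le\frac C{m_a}\big(\sqrt{\theta_im_a\log n}+\log n\big),\tag{14}$$

$$\|\Sigma_{ab}-\bar\Sigma_{ab}\|\le C\sqrt{\frac{\log n}{m_am_b}},\qquad \|\tilde w-B_3'Pg\|\le C\sqrt{\frac{\log n}{m_1m_3}}.\tag{15}$$

By (5), $c\theta_im_{a(i)}\le\mathbb Eh_i\le\theta_im_{a(i)}$. Part 3 then follows from the Chernoff bounds.

Both bounds in (15) are at most $C\delta\epsilon_*$, while $\sigma_K(\bar\Sigma_{ab})\ge c\delta$. Hence $\|\Sigma_{ab}^{-1}\|\le C/\delta$.

For part 1, write $a=a(i)$ and

$$z_i-B_3^{-1}x_i=\Sigma_{a3}^{-1}\big\{(U_a'Ae_i-B_a'Px_i)-(\Sigma_{a3}-\bar\Sigma_{a3})B_3^{-1}x_i\big\}.$$

If $\epsilon_i\le1$, then $\log n\le K\theta_im_a$, so (14) is at most $C\theta_i\delta\epsilon_i$. The second term in braces obeys the same bound, because $m_3\ge1\ge\theta_i$. This proves part 1.

For part 2, the matrix

$$\Sigma_{12}^{-1}\Sigma_{13}-B_2^{-1}B_3=\Sigma_{12}^{-1}\big\{(\Sigma_{13}-\bar\Sigma_{13})-(\Sigma_{12}-\bar\Sigma_{12})B_2^{-1}B_3\big\}$$

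has norm at most $C\epsilon_*$. Multiplying by $\Sigma_{32}$ and using (15) gives the bound on $\hat E$.

By (5), the entries of $Pg$ lie in $[c,1]$. By (15), those of $(B_3^{-1})'\tilde w$ then lie in $[c,2]$. Hence $c\le\|\tilde w\|\le C$, and the claim about $b$ follows from $w=\tilde w/\|\tilde w\|$. ∎

### C.2 Proof of Lemma 3.5

We follow the induction of Gillis and Vavasis (2014) and account for the penalty. Put $\eta=100\chi^4r$, so that $\sqrt K\eta\le1/(4\chi)$.

Suppose that after $l<K$ steps and a relabelling, $\|y_{i_k}-Ye_k\|\le\eta$ for $k\le l$. Put $a_k=Q_lYe_k$ and $\mu=\max_k\|a_k\|$. Then $\|a_k\|\le\eta$ for $k\le l$.

Replacing the first $l$ columns of $Y$ by $y_{i_1},\dots,y_{i_l}$ leaves the smallest singular value at least $1/(2\chi)$. Therefore, for all coefficient vectors $\beta=(\beta_k)_{k>l}$,

$$\Big\|\sum_{k>l}\beta_ka_k\Big\|\ge\frac{\|\beta\|}{2\chi}.\tag{16}$$

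In particular $1/(2\chi)\le\mu\le\chi$.

Let $i$ be the next index selected, and put $q=q_i$. One of the pure candidates has score at least $\mu-3r$. Hence

$$\mu-r_i\ \ge\ \Big\|\sum_kq(k)a_k\Big\|-r_i\ \ge\ \|Q_ly_i\|-2r_i\ \ge\ \mu-3r .$$

It follows that $r_i\le3r$ and

$$\sum_{k,k'}q(k)q(k')\,(\mu^2-a_k'a_{k'})=\mu^2-\Big\|\sum_kq(k)a_k\Big\|^2\le6\chi r .$$

Each factor $\mu^2-a_k'a_{k'}$ is nonnegative. It is at least $1/(8\chi^2)$ unless $k=k'>l$, for the following reasons.

- If $k\le l$ or $k'\le l$, it is at least $\mu^2-\eta\mu\ge\mu^2/2$.
- If $k\ne k'$ and both exceed $l$, it is at least $\|a_k-a_{k'}\|^2/2$, and (16) applies.

Consequently

$$1-\max_{k>l}q(k)\le1-\sum_{k>l}q(k)^2\le48\chi^3r .$$

For the maximizing $k>l$ we get $\|y_i-Ye_k\|\le3r+96\chi^4r\le\eta$. This completes the induction. ∎

### C.3 Proof of Theorem 3.6

The error never exceeds 2. We may therefore assume $\Lambda\epsilon_*\le c$ for a sufficiently small $c$. Then $\theta_*M(t)$ is a large multiple of $\log n$, so Lemmas 3.3 and 3.4 apply. We work on their events.

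Define $Y$, $q_i$ and $J$ as in Lemma 2.1, using the vector $w$ from the algorithm. The singular values of $Y$ and $J$ lie in $[c,C]$.

*The radii are valid.* Suppose $r_i\le1$. Since $\hat\delta_{a(i)}\le1$, we have $h_i\ge\Lambda^2\log n$. Lemma 3.4(3) then gives $h_i\le4\theta_im_{a(i)}$. Hence

$$\epsilon_i\le\frac2\delta\sqrt{\frac{\log n}{h_i}}\le\frac{Cr_i}\Lambda .$$

Also $w'B_3^{-1}\pi_i=b'\pi_i\ge c$. For $\Lambda\ge C_0$, Lemma 3.4(1) therefore gives $w'z_i>0$ and

$$\|y_i-Yq_i\|\le C\epsilon_i\le r_i .$$

*The best pure nodes have small radii.* Each community has a pure node with $\theta_i\ge\theta_*$. For this node Lemma 3.4(3) gives $h_i\ge c\theta_*M(t)$. So $r_i\le r:=C\Lambda\epsilon_*$. Our assumption on $\Lambda\epsilon_*$ makes $r$ less than 1 and small enough for Lemma 3.5.

*Reconstruction.* After relabelling, Lemma 3.5 gives $\|\hat Y-Y\|\le Cr$. With Lemma 3.4(2), this yields $\|\hat J-J\|\le Cr$. Since $JY^{-1}=B_3$, we obtain $\|\hat J\hat Y^{-1}-B_3\|\le Cr$. For $\epsilon_i\le1$, Lemma 3.4(1) now gives

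$$\|\hat J\hat Y^{-1}z_i/\theta_i-\pi_i\|_1\le C(r+\epsilon_i).$$

Taking positive parts does not increase this distance, and $\ell_1$-normalization at most doubles it. If $\epsilon_i>1$ or $\hat x_i=0$, then $r+\epsilon_i\ge c$ and the trivial bound suffices. So $\|\hat\pi_i-\pi_i\|_1\le C(r+\epsilon_i)$ for every $i$. The theorem follows from $m_{a(i)}\ge cM(t)$. ∎

### C.4 Proof of Corollary 3.7

Take $t=\bar\theta/\rho$. The nodes with $\theta_j<t$ have total mass at most $n\bar\theta/\rho$. So $M(t)\ge n\bar\theta/2$, and $\lambda_K(G(u))\ge n\bar\theta/\rho$ for $u\le t$. This gives (A1) and (A2). Finally, $M(t)^2\ge n\cdot n\bar\theta^2/4\ge n$, which gives the stated probability. ∎

## D Proof of minimax optimality

### D.1 Proof of Theorem 3.10

**Construction.** Take $P=(1-\delta)\mathbf 1\mathbf 1'+\delta I$, so that $|\lambda_K(P)|=\delta$. Among the nodes with $s\le\theta_i\le2s$, let $T$ consist of the $\lfloor n_s/2\rfloor\ge16$ nodes with the smallest $\theta_i$. Put

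$$\varepsilon^2=\min\Big\{1,\frac{\log|T|}{32K\delta^2sM(t)}\Big\}.$$

For each $l\in T$, generate memberships as follows.

- Node $l$ has $\pi_l=(1-\varepsilon)\mathbf 1/K+\varepsilon e_1$. The other nodes of $T$ have $\pi_i=\mathbf 1/K$.
- The nodes outside $T$ with $\theta_j\ge t$ are pure. In decreasing order of $\theta_j$, they receive the labels $1,\dots,K$ cyclically.
- The nodes with $\theta_j<t$ are pure, with independent uniform labels.

Let $\mathbb P_l$ be the law of $A$, averaged over the random labels. Let $\mathbb P_0$ be the corresponding law when every node of $T$ has membership $\mathbf 1/K$.

**The parameters lie in $\mathcal Q$ with probability at least $7/8$.** At least $K$ of the cyclically labelled nodes have $\theta_j\ge s$, so $\theta_*\ge s$.

Among the nodes with $\theta_j\ge u$, let $M_1(u)$ be the mass of those labelled cyclically and $M_2(u)$ the mass of those labelled at random. By the choice of $T$, we have $M(u)\le2M_1(u)+M_2(u)$. Each community receives cyclic mass at least $M_1(u)/K-1$.

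List the randomly labelled nodes in decreasing order of $\theta_j$. For each $k$, the partial products of $\exp\{\theta_j/(2K)-\theta_j\pi_j(k)\}$ form a supermartingale, because $1-e^{-x}\ge x/2$ on $[0,1]$. Apply the maximal inequality and a union bound over $k$. With probability at least $7/8$, each community receives random mass at least $M_2(u)/(2K)-\log(8K)$, simultaneously for all $u$.

On this event, since $1+\log(8K)\le2K$,

$$\lambda_K(G(u))\ge\frac{M(u)}{2K}-2K\ge\frac{M(u)}{4K}\qquad\text{whenever }M(u)\ge8K^2 .$$

**The low-degree nodes add little information.** This step is related to the information-percolation bounds of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We give a direct argument.

Fix $l$ and work under the joint law of the labels and $A$. Put $\xi_j=\pi_j-\mathbf 1/K$, whose norm is nonrandom and at most 1. Then

$$\Omega_{jk}=\bar p_{jk}+\delta\theta_j\theta_k\,\xi_j'\xi_k,\qquad \bar p_{jk}=(1-\delta+\delta/K)\theta_j\theta_k,$$

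and $\bar p_{jk}(1-\bar p_{jk})\ge\theta_j\theta_k/(2K)$.

Let $S_0=\{j:\theta_j\ge t\}$. For a set $S\supseteq S_0$ of nodes whose memberships $\xi_S$ are revealed, define

$$\psi_k(S)=\mathbb E\big\|\mathbb E[\xi_k\mid A,\xi_S]\big\|^2,\qquad \Psi(S)=\sum_{k=1}^n\theta_k\psi_k(S).$$

Let $A_j$ be row $j$ of $A$, and let $A^{-j}$ be the graph without node $j$. Put $\mathbb Q_j=\bigotimes_{k\ne j}\mathrm{Bernoulli}(\bar p_{jk})$. We claim that for every node $j$,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(A_j\mid A^{-j},\xi_{S\cup\{j\}})\,\big\|\,\mathbb Q_j\big)\le2K\delta^2\theta_j\|\xi_j\|^2\,\Psi(S\cup\{j\}).\tag{17}$$

To prove this, expose the entries of $A_j$ one at a time. Let $\mathcal F_k$ be generated by $A^{-j}$, $\xi_{S\cup\{j\}}$ and the entries that precede $A_{jk}$. Since the edges are independent given all memberships,

$$\mathbb P(A_{jk}=1\mid\mathcal F_k)=\bar p_{jk}+\delta\theta_j\theta_k\,\xi_j'\,\mathbb E[\xi_k\mid\mathcal F_k].$$

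The divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(\bar p)$ is at most $(p-\bar p)^2/\{\bar p(1-\bar p)\}$. So entry $k$ contributes at most

$$2K\delta^2\theta_j\theta_k\|\xi_j\|^2\,\mathbb E\big\|\mathbb E[\xi_k\mid\mathcal F_k]\big\|^2 .$$

By Jensen's inequality, the last expectation is at most $\psi_k(S\cup\{j\})$. The chain rule now gives (17).

Next we show, by downward induction on $S$, that

$$\Psi(S)\le2\theta(S)\qquad\text{for all }S\supseteq S_0.\tag{18}$$

This is clear when $S$ contains every node. Otherwise let $j\notin S$. Then $\xi_j$ is independent of $(A^{-j},\xi_S)$. So the mutual information $I(\xi_j;A,\xi_S)$ equals $I(\xi_j;A_j\mid A^{-j},\xi_S)$, which is at most the left side of (17).

Note that $\theta_j<t\le\theta(S)$. Pinsker's inequality and the induction hypothesis give

$$\psi_j(S)\le2I(\xi_j;A,\xi_S)\le4K\delta^2\theta_j\cdot2\big(\theta(S)+\theta_j\big)\le16K\delta^2\theta_j\,\theta(S).$$

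Since $\psi_k(S)\le1$ for $k\in S$, we conclude that

$$\Psi(S)\le\theta(S)\Big(1+16K\delta^2\sum_{j:\theta_j<t}\theta_j^2\Big)\le2\theta(S).$$

This proves (18).

**Fano's inequality.** The graph $A^{-l}$ has the same law under $\mathbb P_l$ and $\mathbb P_0$. Under $\mathbb P_0$, the row $A_l$ has law $\mathbb Q_l$ and is independent of $A^{-l}$. The memberships $\xi_{S_0}$ are nonrandom. So (17) and (18), with $j=l$ and $S=S_0$, give

$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le2K\delta^2\cdot2s\cdot\varepsilon^2\cdot2M(t)\le\tfrac14\log|T| .$$

Let $l$ be uniform on $T$. Since $|T|\ge16$, Fano's inequality shows that every estimator of $l$ errs with probability at least $1/2$.

Given an estimator $\hat\Pi$, let $\hat l$ maximize $\|\hat\pi_i-\mathbf 1/K\|_1$ over $i\in T$. This distance is unaffected by permuting the communities, and $\|\pi_l-\mathbf 1/K\|_1\ge\varepsilon$. Hence $\hat l=l$ whenever the loss is below $\varepsilon/2$.

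So, with probability at least $3/8$, the parameters lie in $\mathcal Q$ and the loss is at least $\varepsilon/2$. Therefore $\mathcal R(s)\ge3\varepsilon/16$. ∎

### D.2 Proofs of Corollaries 3.11 and 3.12

Constants here may depend on the fixed parameters of each corollary.

**Corollary 3.11, upper bound.** We may assume $t_c\log n\le s$. Take $t=C_1t_c$. By (4), $\delta^2tM(t)\ge C_1^{1-\alpha}/b_0$. For $C_1$ large, (A2) therefore holds throughout $\mathcal Q$.

For large $n$ we also have $M(t)\ge1/t\ge(\log n)/C_1\ge8K^2$. So (A1) holds with $\rho=4K$.

Since $1/(\delta^2M(t))\le t$, Theorem 3.6 bounds the loss by $C\sqrt{t\log n/s}$. The exceptional event has probability at most $CM(t)^{-9}\le Ct$, so its contribution to the risk is of no larger order.

**Corollary 3.11, lower bound.** Take $t=\min(s,c_1t_c)$ with $c_1\in(0,1)$ small. By (4) with $v=t_c$,

$$\delta^2\sum_{j:\theta_j<t}\theta_j^2\le\delta^2\int_0^tM(u)\,du\le\frac{b_0c_1^{1-\alpha}}{1-\alpha}\le\frac1{16K}.$$

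Since $t<t_c$, we have $\delta^2M(t)\le1/t$. Theorem 3.10 gives $\mathcal R(s)\ge c\min\{1,\sqrt{t\log n/s}\}$. This has the claimed order both when $t=s$ and when $t=c_1t_c$.

**Corollary 3.12.** For $\theta_0\le u\le1/2$, the number of nodes with $\theta_j\ge u$ is $\lfloor n(\theta_0/u)^{\gamma-1}\rfloor$. Hence $n_s\ge cn^{(3-\gamma)/2}$. Summing the $\theta_j$ gives

$$\delta^2uM(u)\asymp\nu\min\big\{u/\theta_0,\ (u/\theta_0)^{3-\gamma}\big\}\qquad(0<u\le1/2).$$

The right side equals 1 at $t_1=\theta_0\max\{\nu^{-1},\nu^{-1/(3-\gamma)}\}$.

If $t_1\le c_2$ for a small constant $c_2$, then $t_c\asymp t_1$ and (4) holds with $\alpha=\gamma-2$. Corollary 3.11 then gives the stated formula.

If $t_1>c_2$, the formula is of order 1. Increase $\delta$ until $t_1=c_2$. This is possible with $\delta<1$, because $t_1\le n^{-1/2}$ at $\delta=1$. Increasing $\delta$ shrinks $\mathcal Q$, and the risk over the smaller class is already of order 1 by the previous case. ∎
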